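\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\title{A Short Proof of Fixed-Time Scaled Consensus on Connected Graphs:
A Largest-Error Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Sun and Li on
finite/fixed-time consensus with time-varying and nonlinear scales. The
setting is theirs: single integrators on a connected undirected graph,
with continuously differentiable scales whose state derivatives do not
vanish. Every closed-loop solution, for as long as it exists, is in scaled
consensus after a time that does not depend on the initial states. Earlier
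proofs based on the Laplacian potential combine the contributions of all
agents by power-sum inequalities or convexity, and then apply a spectral
inequality. It is shown that the contribution of one agent, the one with
the largest local error, is enough, and that none of these tools is
needed. The same proof covers the double-power protocol and strongly
connected detail-balanced directed graphs. A separate estimate recovers
and sharpens the original upper bounds on the settling time, and a
condition for the global existence of solutions is supplied.
\end{abstract}

\begin{IEEEkeywords}
Scaled consensus, fixed-time convergence, settling time, multiagent
systems.
\end{IEEEkeywords}

\section{Introduction}
\label{intro}

A consensus protocol brings a network of agents to agreement by means of
information exchanged between neighbors. Linear protocols do so
exponentially, at a rate set by the algebraic connectivity
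\cite{olfati04}. Agreement in finite time was obtained with discontinuous
flows in \cite{cortes06} and with continuous fractional-power feedback in
\cite{wang10}. Fixed-time stability \cite{polyakov12} asks, in addition,
for one bound on the settling time that serves all initial states.
Protocols with this property were designed in \cite{parsegov13,zuo14}, and
the subject is surveyed in \cite{zuo18}.

In scaled consensus \cite{roy15}, the agents agree on prescribed multiples
of their states. Sun and Li \cite{sunli20} replaced these multiples by
nonlinear, time-varying functions. Their main result
\cite[Theorem~1]{sunli20} states that a protocol built from a three-term
generic attracting law (GAL) achieves such consensus in fixed time on any
connected undirected graph.

Three earlier arguments lead to this result. The one in \cite{sunli20}
differentiates the Laplacian potential, as in \cite{wang10}. It then uses
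two power-sum inequalities, a spectral inequality for the squared
Laplacian, and a two-phase lemma on the GAL. The other two were written
for unscaled agents, and apply after a change of variables.
G\'omez-Guti\'errez et al. \cite[Theorems~3 and~4]{gomez18} use a
nonsmooth Lyapunov function, the invariance principle, and the theory of
homogeneity in the bi-limit \cite{andrieu08}. The shortest argument known
to us, and the closest to ours, is due to Aldana-L\'opez et al.
\cite[Lemma~3 and Theorem~4]{aldana19}. It works with the square root of
the potential. Its steps are a convexity check, Jensen's inequality, a
comparison of vector norms, the spectral inequality, and an integral
criterion for the settling time, for which see also \cite{lu16}.

In this paper, we retain the Lyapunov function and the final integration
of \cite{aldana19}, and dispense with the four steps in between. The
potential is a quadratic form in the local errors, so its square root is
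at most a constant times the largest of them. The agent with that error
dissipates enough by itself. Measuring a gradient by its largest
coordinate is a familiar device in the analysis of greedy coordinate
descent \cite{nutini15,karimi16}, and we borrow it here. For connected
undirected graphs, and along solutions for as long as they exist, the
contributions are:
i.~a self-contained proof of \cite[Theorems~1 and~2]{sunli20} that uses
no eigenvalues, power-sum inequalities, convexity or homogeneity;
ii.~as a by-product, the same conclusion for every continuous, odd,
increasing attracting law whose reciprocal is integrable on $(0,\infty)$;
and
iii.~a supplementary settling-time estimate for the GAL, not needed for
the first two items, which implies the upper bounds of \cite{sunli20}.

Section~\ref{problem} fixes the setting, and Section~\ref{gal} recalls
the GAL. The main theorem is proved in subsection~\ref{undirected} and
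carried over to detail-balanced graphs in subsection~\ref{directed}.
Section~\ref{discussions} contains the supplementary material on
settling times and existence of solutions. The bounds are evaluated in
Section~\ref{examples}, and Section~\ref{conclusion} concludes.

\section{Problem Formulation}
\label{problem}

Let $G(A)$ be a graph on $N\ge2$ vertices, with weights $a_{ij}\ge0$ and
$a_{ii}=0$. Unless otherwise stated, it is undirected ($a_{ij}=a_{ji}$)
and connected. Its Laplacian $L$, given by
$(Ly)_i=\sum_j a_{ij}(y_i-y_j)$, is symmetric, and
\begin{equation}\label{potential}
y^TLy=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2 .
\end{equation}
This potential is nonnegative. By connectedness, it vanishes exactly when
$y_1=\cdots=y_N$.

The agents obey
\begin{equation}\label{agents}
\dot x_i=u_i,\qquad i=1,\dots,N .
\end{equation}
Each has a scale $g_i$, and we assume throughout that
\begin{equation}\label{scales}
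g_i\in C^1(\R\times[0,\infty)),\qquad
\frac{\partial g_i}{\partial x_i}\neq0\ \text{ everywhere}.
\end{equation}
The further condition $g_i\ne0$ imposed in \cite{sunli20} will not be
needed. The agents are in \emph{scaled consensus} at time $t$ if
\begin{equation}\label{consensus}
g_1(x_1(t),t)=\cdots=g_N(x_N(t),t).
\end{equation}
A protocol achieves \emph{fixed-time scaled consensus within time $T$} if
every closed-loop solution, from every initial state $x(0)$, satisfies
\eqref{consensus} at all times $t\ge T$ at which it is defined. The
existence of solutions for all time is taken for granted in
\cite{sunli20}. It depends on the ranges of the scales, and is treated in
subsection~\ref{existence}.

\section{A Generic Attracting Law}
\label{gal}

The GAL is the scalar equation $\dot s=-\phi(s)$, where
\begin{equation}\label{phi}
\phi(s)=\rho s+\kappa_1|s|^{\gamma_1}\sgn(s)
+\kappa_2|s|^{\gamma_2}\sgn(s),
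\end{equation}
with $\rho\ge0$, $\kappa_1,\kappa_2>0$ and $0<\gamma_1<1<\gamma_2$. In
\cite{sunli20} the exponents are ratios of odd integers, and the cases
$\rho>0$ and $\rho=0$ (the double-power law) are treated in Theorems~1
and~2, respectively. We need not distinguish them.

The function $\phi$ is continuous, odd and increasing. Put
\[
\tau(r)=\int_0^r\frac{ds}{\phi(s)} .
\]
Since $\phi(s)\ge\kappa_1s^{\gamma_1}$ on $(0,1]$ and
$\phi(s)\ge\kappa_2s^{\gamma_2}$ on $[1,\infty)$,
\begin{equation}\label{tau}
\tau(\infty)\le\frac1{\kappa_1(1-\gamma_1)}
+\frac1{\kappa_2(\gamma_2-1)}<\infty .
\end{equation}
Nothing else about $\phi$ enters the main proof.

\section{Fixed-Time Scaled Consensus}
\label{main}

\subsection{Scaled consensus on undirected graphs}
\label{undirected}

Write $y_i=g_i(x_i,t)$ for the scaled states and $e=Ly$ for the vector of
local errors. In this notation, the protocol of \cite{sunli20} is
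\begin{equation}\label{protocol}
u_i=-\Big(\frac{\partial g_i}{\partial x_i}\Big)^{-1}
\Big(\phi(e_i)+\frac{\partial g_i}{\partial t}\Big).
\end{equation}
By the chain rule, the closed loop satisfies $\dot y_i=-\phi(e_i)$.

\begin{theorem}\label{thm.main}
Let $G(A)$ be undirected and connected, and let the scales satisfy
\eqref{scales}. Then, for the agents \eqref{agents}, the protocol
\eqref{protocol} achieves fixed-time scaled consensus within time
$K\tau(\infty)$, where $K$ depends only on $A$.
\end{theorem}

{\bf Proof.}
Take any matrix $M=[m_{ij}]$ with $LML=L$. (Choose a basis
$Lv_1,Lv_2,\dots$ of the range of $L$, and let $M$ send each $Lv_j$ to
$v_j$.) Put $K=\sum_{i,j}|m_{ij}|>0$ and $r=(y^TLy/K)^{1/2}$. Then
\begin{equation}\label{largest}
Kr^2=y^TLy=e^TMe\le K\max_i e_i^2 ,
\end{equation}
so at each instant some agent has $|e_i|\ge r$. Keeping only the term of
that agent,
\begin{equation}\label{key}
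\frac{d}{dt}\frac{Kr^2}{2}=e^T\dot y
=-\sum_i|e_i|\,\phi(|e_i|)\le-r\phi(r).
\end{equation}
In particular, $r$ is nonincreasing. Suppose that \eqref{consensus} fails
at a time $t_1$. Then $r>0$ on $[0,t_1]$, and on this interval
\eqref{key} reads
\[
\frac{d}{dt}\,K\tau(r)=\frac{K\dot r}{\phi(r)}\le-1 .
\]
Hence $t_1\le K\tau(r(0))-K\tau(r(t_1))<K\tau(\infty)$.
\QED

This completes the proof of \cite[Theorems~1 and~2]{sunli20}. The last
line also gives the initial-state-dependent bound $K\tau(r(0))$.

\subsection{Scaled consensus on directed graphs}
\label{directed}

A directed graph is \emph{detail-balanced} if there are $p_i>0$ such that
$\hat a_{ij}=p_ia_{ij}$ is symmetric. For such graphs, the protocol in
\cite{sunli20} uses the weights $\hat a_{ij}$. The original weights may
be used as well, so the agents need not know the $p_i$.

\begin{corollary}
Let $G(A)$ be strongly connected and detail-balanced, and let
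\eqref{scales} hold. Then \eqref{protocol} achieves fixed-time scaled
consensus, with either the weights $\hat a_{ij}$ or the weights $a_{ij}$.
\end{corollary}

{\bf Proof.}
The graph $G(\hat A)$ is undirected and connected, so the first case is
Theorem~\ref{thm.main}. For the second, rescale so that all $p_i\le1$,
let $\hat L$ be the Laplacian of $G(\hat A)$, and put $\hat e=\hat Ly$.
Then $\dot y_i=-\phi(\hat e_i/p_i)$, and so
$\hat e_i\dot y_i\le-|\hat e_i|\phi(|\hat e_i|)$. The proof of
Theorem~\ref{thm.main} now applies with $\hat L$ and $\hat e$ in place of
$L$ and $e$.
\QED

\section{Discussions}
\label{discussions}

Nothing in this section is used in the proof of Theorem~\ref{thm.main}.

\subsection{What the proof uses}

Table~\ref{tab} compares the two central steps with their counterparts in
the earlier proofs based on the same potential.

\begin{table}[!h]
\caption{Tools used in the two central steps}
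\label{tab}
\centering
\begin{tabular}{|l|p{0.36\columnwidth}|p{0.34\columnwidth}|}
\hline
Proof & Bounding the dissipation & Relating $e$ to $y^TLy$\\
\hline
\cite{sunli20} & two power-sum inequalities
 & matrix square root and variational formula for $\lambda_2$\\
\hline
\cite{aldana19} & convexity of $s\phi(s)$, Jensen's inequality, and
 $\|e\|_2\le\|e\|_1$
 & spectral inequality $y^TL^2y\ge\lambda_2y^TLy$\\
\hline
Here & keep one nonnegative term
 & $LML=L$ and the triangle inequality\\
\hline
\end{tabular}
\end{table}

The hypotheses that those tools require disappear with them.
Theorem~\ref{thm.main} holds, with the same proof, for every continuous,
odd, increasing $\phi$ with $\tau(\infty)<\infty$, whether or not
$s\phi(s)$ is convex.

Likewise, the proof shows that $y^TLy$ vanishes in fixed time for any
nonzero symmetric positive semidefinite $L$. Consider, for instance, a
connected undirected graph with weights of both signs \cite{altafini13}.
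The modified protocol in \cite[Section~V]{sunli20} is \eqref{protocol}
with $(Ly)_i=\sum_j(|a_{ij}|y_i-a_{ij}y_j)$, for which
\[
y^TLy=\frac12\sum_{i,j}|a_{ij}|\big(y_i-\sgn(a_{ij})y_j\big)^2 .
\]
It therefore yields $|y_1|=\cdots=|y_N|$ in fixed time.

\subsection{Settling-time estimates}

We return to nonnegative weights. Let $\lambda_2$ be the smallest
positive eigenvalue of $L$. Every eigenvalue $\lambda$ satisfies
$\lambda_2\lambda\le\lambda^2$, whence
\begin{equation}\label{spectral}
\lambda_2\,y^TLy\le\|e\|_2^2\le N\max_ie_i^2 .
\end{equation}
Only \eqref{largest} was required of $K$, so $K=N/\lambda_2$ is also
admissible. The resulting bound $N\tau(\infty)/\lambda_2$ is exactly the
one that Jensen's inequality gives in \cite{aldana19}. Discarding the
other agents thus loses nothing against that argument.

The constants in \cite{sunli20} exploit the particular form \eqref{phi},
and can be smaller. They are recovered by the following estimate. For
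$s>0$ put
\[
k(s)=\frac{\phi(s)}{s}
=\rho+\kappa_1s^{\gamma_1-1}+\kappa_2s^{\gamma_2-1},
\]
and let $\underline k(s)$ be the minimum of $k$ on $[s/\sqrt N,s]$. Since
$sk'(s)$ increases from $-\infty$ to $\infty$, the function $k$ decreases
up to some $s_*$ and increases afterwards. Write $k_*=k(s_*)$.

\begin{theorem}\label{thm.time}
Under the assumptions of Theorem~\ref{thm.main}, with $\phi$ given by
\eqref{phi}, put $R=(\lambda_2y^TLy)^{1/2}$. A solution satisfies
\eqref{consensus} at all times $t\ge T_*$ at which it is defined, where
\begin{equation}\label{sharp}
T_*=\frac1{\lambda_2}\int_0^{R(0)}\!\frac{ds}{s\,\underline k(s)}
\le\frac1{\lambda_2}\Big(\tau(\infty)+\frac{\ln N}{2k_*}\Big).
\end{equation}
\end{theorem}

{\bf Proof.}
While $R>0$, let $\theta_i=|e_i|/\|e\|_2$, omitting the indices with
$e_i=0$. Then $\sum_i\theta_i^2=1$, and $|e_i|\ge\theta_iR$ by
\eqref{spectral}. Put $\theta=\prod_i\theta_i^{\theta_i^2}\le1$. The
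weighted arithmetic--geometric mean inequality gives
\[
\sum_i\theta_i^2\,\theta_i^{\alpha}\ge\theta^{\alpha}
\qquad\text{for all real }\alpha .
\]
Taking $\alpha=-2$ shows that $\theta\ge1/\sqrt N$. Taking
$\alpha=\gamma_1-1$ and $\alpha=\gamma_2-1$, we obtain
\begin{align*}
R\dot R&=-\lambda_2\sum_i|e_i|\phi(|e_i|)
\le-\lambda_2R^2\sum_i\theta_i^2k(\theta_iR)\\
&\le-\lambda_2R^2k(\theta R)\le-\lambda_2R^2\underline k(R).
\end{align*}
Integration, as in the proof of Theorem~\ref{thm.main}, shows that $R=0$
for $t\ge T_*$. Finally, $\underline k(s)$ equals $k(s)$ for $s\le s_*$,
equals $k_*$ for $s_*\le s\le\sqrt Ns_*$, and equals $k(s/\sqrt N)$ for
larger $s$. Therefore
\[
\int_0^\infty\!\frac{ds}{s\,\underline k(s)}
=\int_0^{s_*}\!\frac{ds}{\phi(s)}+\frac{\ln\sqrt N}{k_*}
+\int_{s_*}^\infty\!\frac{ds}{\phi(s)},
\]
which gives the inequality in \eqref{sharp}.
\QED

To compare with \cite{sunli20}, bound each term of $k$ separately:
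\[
\underline k(s)\ge\rho+\kappa_1s^{\gamma_1-1}
+\kappa_2(s/\sqrt N)^{\gamma_2-1}.
\]
With $\Lambda=(y^TLy/2)^{1/2}$, the substitution
$s=\sqrt{2\lambda_2}\,\sigma$ then gives
\[
T_*\le\int_0^{\Lambda(0)}
\frac{d\sigma}{\rho'\sigma+\kappa_1'\sigma^{\gamma_1}
+\kappa_2'\sigma^{\gamma_2}},
\]
where $\rho'=\rho\lambda_2$,
$\kappa_1'=\kappa_1\lambda_2(2\lambda_2)^{(\gamma_1-1)/2}$ and
$\kappa_2'=\kappa_2\lambda_2(2\lambda_2/N)^{(\gamma_2-1)/2}$. The
right-hand side is the exact settling time of the scalar comparison
system in \cite{sunli20}. All upper bounds derived there from that system
thus follow from Theorem~\ref{thm.time}. For $\rho=0$ and fixed
$\lambda_2$, the uniform bound of \cite{sunli20} grows like
$N^{(\gamma_2-1)/2}$, whereas \eqref{sharp} grows like $\ln N$.

The examples in \cite{sunli20} also quote lower bounds taken from the
comparison system. These are not part of its consensus theorems and do
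not follow from a one-sided differential inequality. We do not claim
them.

\subsection{Existence of solutions}
\label{existence}

The closed-loop vector field is continuous, so solutions exist locally by
Peano's theorem. Global existence cannot be deduced from the hypotheses
of \cite{sunli20} alone. The scales $g_1=\exp(x_1)$ and $g_2=-\exp(x_2)$
satisfy those hypotheses and never agree, so by Theorem~\ref{thm.main}
every maximal solution escapes in finite time. The words ``at which it is
defined'' in Section~\ref{problem} are therefore necessary. They can be
dropped when the scales have adequate ranges.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm.main}, suppose that
$J=[\min_iy_i(0),\max_iy_i(0)]$ lies in the range of $g_i(\cdot,t)$ for
all $i$ and all $t\ge0$. Then every maximal solution is defined on
$[0,\infty)$. In particular, this holds for all initial states if each
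$g_i(\cdot,t)$ maps onto $\R$.
\end{proposition}

{\bf Proof.}
Let $b=\max J$ and $\varepsilon>0$. At a first time when some $y_i$
reaches $b+\varepsilon(1+t)$, we would have $\dot y_i\ge\varepsilon$. But
$y_i$ would then be a largest coordinate, so that $e_i\ge0$ and
$\dot y_i\le0$. Hence $y_i\le b$ throughout, and by symmetry
$y_i(t)\in J$. By \eqref{scales} and the implicit function theorem, the
inverse $h_i(\cdot,t)$ of the strictly monotone map $g_i(\cdot,t)$ is
jointly continuous on $J\times[0,\infty)$. Thus $x_i(t)=h_i(y_i(t),t)$ is
bounded on bounded time intervals, which excludes a finite escape time.
\QED

\section{Numerical Examples}
\label{examples}

We evaluate \eqref{sharp} for the two six-agent networks of
\cite[Section~VI]{sunli20}, using the values of $\lambda_2$ reported
there. No simulation is involved. The parameters are
$\kappa_1=\kappa_2=1$, $\gamma_1=1/3$ and $\gamma_2=5/3$, with $\rho=2$
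or $\rho=0$. Thus $k_*=\rho+2$, and the substitution $z=s^{2/3}$ gives
\[
\tau(\infty)=\frac32\int_0^\infty\frac{dz}{1+\rho z+z^2},
\]
which equals $3/2$ for $\rho=2$ and $3\pi/4$ for $\rho=0$.

\textbf{Example 1:} The undirected network has $\lambda_2=1$. The
settling time is at most $1.73$ for $\rho=2$ and $2.81$ for $\rho=0$. The
corresponding bounds in \cite{sunli20} are $1.96$ and $4.05$.

\textbf{Example 2:} The detail-balanced network, with the weights
$\hat a_{ij}$, has $\lambda_2=0.9383$. The bounds are $1.84$ and $2.99$,
against $2.09$ and $4.32$ in \cite{sunli20}.

\section{Conclusion}
\label{conclusion}

The fixed-time scaled consensus theorem of Sun and Li has been derived
from one observation: on a connected undirected graph, the agent with the
largest local error alone forces the normalized square root of the
Laplacian potential to decay at least as fast as the attracting law, up
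to a constant change of time scale. The argument uses only that the law
is continuous, odd and increasing, with an integrable reciprocal.
Eigenvalues and the particular powers in the protocol serve only to
sharpen the bound on the settling time.

\end{document}
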